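# PCA with Outliers Beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated singular value decomposition is a best low-rank approximation in every Schatten $p$-norm, so classical principal component analysis (PCA) does not depend on $p$. We ask what happens when $k$ of the $n$ data points in $\mathbb R^d$ may be discarded as outliers. We show that the complexity then changes at $p=2$, in opposite directions for bounded dimension and for bounded rank. In fixed dimension the problem is solvable in polynomial time for $p\le 2$, and it is NP-hard for every $p>2$, already for lines in $\mathbb R^3$. For fixed rank $r$ and $p<2$, there is no polynomial-time constant-factor approximation unless 3-SAT is solvable in time $2^{n^{1-\Omega(1)}}$. Our main result is that for every $p\ge2$, including the spectral norm, a randomized algorithm approximates the optimum within an absolute constant in time $f(r)N^{O(r)}$, where $N$ is the input size. The algorithm exceeds neither the rank nor the number of outliers and assumes nothing about the data.

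## 1 Introduction

**Problem statement and motivation.** The Schatten norm $\|A\|_p$ is the $\ell_p$-norm of the singular values of $A$. The cases $p=1,2,\infty$ are the nuclear norm, the Frobenius norm $\|A\|_F$, and the spectral norm. By Mirsky's theorem [17], the same matrix $L$ minimizes $\|M-L\|_p$ subject to $\operatorname{rank}(L)\le r$ for all $p$. Thus PCA minimizes both the total unexplained variance and the largest unexplained variance in a single direction.

With outliers these goals diverge, since the points that contribute most to the total error need not be those that create a spurious principal direction. Fomin, Golovach, Panolan and Simonov [12] studied the complexity of PCA with outliers in the Frobenius norm. We study how it depends on the norm. Throughout, $p\ge1$ is a fixed rational number or $\infty$.

> **$p$-PCA with Outliers**
>
> *Input:* A matrix $M\in\mathbb Q^{n\times d}$ of bitsize $N$, integers $r\ge0$ and $0\le k<n$.
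>
> *Task:* Minimize $\|M-L-S\|_p$ over real matrices $L$ of rank at most $r$ and $S$ with at most $k$ non-zero rows.

**Related work.** For $p=2$, Fomin et al. [12] reduced the problem to $n^{O(d^2)}$ instances of PCA. They also proved that constant-factor approximation is W[1]-hard parameterized by $d$. Dahiya et al. [8] gave a polynomial-time approximation scheme (PTAS) for every fixed $r$. The noiseless case was studied by Hardt and Moitra [14]. Algorithms that relax the rank or the number of outliers, or make assumptions on the input, appear in [4, 9]. Schatten norms are used as a tool for robust PCA under a distributional model in [15].

We know of no worst-case results for the problem above when $p\neq2$, apart from those obtained by comparing norms. In this way the PTAS of [8] gives the ratio $(1+\varepsilon)d^{|1/2-1/p|}$, which is about $\sqrt d$ for the spectral norm.

Two facts behind the Frobenius algorithms fail for the spectral norm. The outliers need not be the points farthest from the optimal subspace. Also, a good subspace need not lie in the span of a few inliers: even when $r=1$ and $k=0$, restricting to the span of $c$ rows can lose a factor of about $\sqrt{n/c}$ [6].

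**Our results.** We determine the two outer columns of the following table.

| | $1\le p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|
| Fixed $d\ge r+2$, exact | polynomial (Theorem 1) | polynomial [12] | NP-hard (Theorem 3) |
| Fixed $r$, approximate | no constant factor (Theorem 5) | PTAS [8] | constant factor (Theorem 2), no PTAS (Theorem 4) |

Theorem 4 assumes $\mathsf P\ne\mathsf{NP}$. Theorem 5 assumes the Almost-Exponential Time Hypothesis of Manurangsi [16], stated in Section 4.

The main result is Theorem 2. It replaces the ratio $d^{1/2-1/p}$ by a constant independent of $n,d,r,k$ and $p$. The algorithm runs a random walk on weights of the rows. We measure progress by a divergence $D$ between the weights and the unknown inlier set. We do not show that $D$ decreases in expectation. Instead we show that $e^{-KD}$ increases in expectation for a constant $K$, except at moments when the walk can learn a new direction of the optimal solution. This gives inverse-polynomial success probability, which suffices.

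The random step is inspired by Eldan's stochastic localization [11], and it plays the role that branching plays in the multifilter for list-decodable mean estimation [10]. The weights are rounded by the barrier method of Batson, Spielman and Srivastava [2]. We have not optimized the constants, and the algorithm is not meant to be practical.

## 2 Exact algorithm for bounded dimension

### 2.1 Preliminaries

The rows $m_1,\dots,m_n$ of $M$ are treated as column vectors, and $|x|$ is the Euclidean length of $x$. For a matrix $A$ or a vector $x$, we write $A_T$ and $x_T$ for the restriction to the rows in $T$. Singular values $\sigma_l$ and eigenvalues $\lambda_l$ are listed in non-increasing order, and $1/\infty=0$. The standard matrix inequalities we use can be found in [5].

Put $h=n-k$, and let $\operatorname{tail}(A)$ be the $\ell_p$-norm of $(\sigma_l(A))_{l>r}$.

**Proposition 1.** *The optimum of $p$-PCA with Outliers is $\mathsf{Opt}=\min_{|T|=h}\operatorname{tail}(M_T)$.*

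*Proof.* A feasible $S$ vanishes on some set $T$ of $h$ rows. By Mirsky's theorem, $\|M-L-S\|_p\ge\|M_T-L_T\|_p\ge\operatorname{tail}(M_T)$. Equality holds if $L_T$ is the truncated singular value decomposition (SVD) of $M_T$, while $L=0$ and $S=M$ on the other rows. ∎

We therefore regard a solution as a set $T$ of $h$ *inliers*, with cost $\operatorname{tail}(M_T)$.

**Lemma 1.** *For every $r$, an instance $(M,0,k)$ of dimension $d$ reduces to an instance $(M',r,k)$ of dimension $d+r$ with the same optimum. Solutions convert back without increasing the cost.*

*Proof.* Add $r$ coordinates. For each of them add $k+1$ copies of a vector along that coordinate of length at least $\|M\|_F$. After any $k$ rows are deleted, the matrix is block diagonal and the new block supplies its $r$ largest singular values. The cost is thus $\|M_T\|_p$, where $T$ is the set of surviving original rows. We have $|T|\ge h$, every set of size $h$ can occur, and shrinking $T$ does not increase $\|M_T\|_p$. ∎

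### 2.2 Algorithm

For $p\le2$ we replace the comparison of distances to a subspace by concavity. The enumeration is a standard one from convex combinatorial optimization [18]. A similar one was used for the minimum covariance determinant estimator [3].

**Theorem 1.** *In time $n^{O(d^2)}N^{O(1)}$ one can list $n^{O(d^2)}$ sets that include an optimal solution for every $r$ and every $p\in[1,2]$. For such $p$ and fixed $d$, $p$-PCA with Outliers is solvable in polynomial time.*

*Proof.* Let $\theta=p/2\le1$. For positive semidefinite $A$ put $g(A)=\sum_{l>r}\lambda_l(A)^\theta$. Then $\operatorname{tail}(M_T)^p=g(A_T)$, where $A_T=\sum_{i\in T}m_im_i^\top$. For orthonormal $v_1,\dots,v_{d-r}$, the inequalities of Jensen and Ky Fan give
$$\sum_l(v_l^\top Av_l)^\theta\ \ge\ \sum_l v_l^\top A^\theta v_l\ \ge\ g(A),$$
with equality for the last $d-r$ eigenvectors. So $g$ is a minimum of concave functions and is concave.

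Hence $g$ attains its minimum over the polytope $\operatorname{conv}\{A_T:|T|=h\}$ at a vertex. This vertex is the unique minimizer of $A\mapsto\operatorname{tr}(YA)$ for all symmetric $Y$ in some non-empty open set. Choose such a $Y$ outside the hyperplanes
$$m_i^\top Ym_i=m_j^\top Ym_j,\qquad m_im_i^\top\ne m_jm_j^\top.$$
The vertex equals $A_T$, where $T$ consists of the $h$ rows with the smallest values $m_i^\top Ym_i$, ties broken by index. This set depends only on the open cell of the hyperplane arrangement that contains $Y$.

There are at most $\binom n2$ hyperplanes in dimension $d(d+1)/2$, and so $n^{O(d^2)}$ cells. They can be listed by inserting the hyperplanes one at a time and testing each cell by linear programming. For fixed $d$ and $p$, comparing two costs is a first-order sentence over the reals with a bounded number of variables and bounded degree. It is decidable in polynomial time [1]. ∎

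## 3 Constant-factor approximation for bounded rank

In this section $2\le p\le\infty$. We first allow exact SVD computations, and discuss precision at the end.

### 3.1 Preliminaries

The following form of Hölder's inequality is the main place where $p\ge2$ is used.

**Proposition 2.** *Given a matrix $R\neq0$ with $d$ columns, one can compute a $d\times d$ matrix $Z$ whose range lies in the row space of $R$, such that $\|RZ\|_F=\|R\|_p$ and $\|EZ\|_F\le\|E\|_p$ for every $E$ with $d$ columns.*

*Proof.* For $p=\infty$, take the projection onto a top right singular vector. Otherwise take $(R^\top R/\|R\|_p^2)^{(p-2)/4}$ on the row space of $R$, and zero on its complement. Then $\|RZ\|_F=\|R\|_p$, and $\|Z\|_{p'}=1$ for $1/p+1/p'=1/2$. ∎

The next lemma shows that $O(r)$ inliers control every individual inlier, although they may not span a good subspace. Its proof is a maximal-volume argument [13], with a rescaling by errors as in [7].

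**Lemma 2.** *Let $r\ge1$, $|J|>8r$ and $\operatorname{tail}(M_J)\le1$, and put $\tau_0=4r^{-2/p}$. There are $B_1,B_2\subseteq J$ with $|B_1|=8r$ and $|B_2|\le2r$ such that:*

1. *for $G=\sum_{j\in B_1}m_jm_j^\top$, every $i\in J$ satisfies $m_i^\top(G+\tau_0I)^{-1}m_i\le1$;*
2. *if $\rho_i$ is the distance from $m_i$ to $\operatorname{span}\{m_j:j\in B_2\}$, then $(\rho_i)_{i\in J}$ has $\ell_p$-norm at most $4$.*

*Proof.* Choose $B_1$ to maximize $\det(G+\tau_0I)$. The first statement is clear for $i\in B_1$. For $i\in J\setminus B_1$, let $G'=G+m_im_i^\top$ and put $\ell_j=m_j^\top(G'+\tau_0I)^{-1}m_j$ for $j\in B_1\cup\{i\}$. Removing row $j$ multiplies $\det(G'+\tau_0I)$ by $1-\ell_j$, so $\ell_i$ is the smallest of these numbers.

For $l>2r$ we have $\lambda_l(G')\le\sigma_{2r}(M_J)^2\le r^{-2/p}=\tau_0/4$. Therefore
$$\sum_j\ell_j=\sum_l\frac{\lambda_l(G')}{\lambda_l(G')+\tau_0}\le2r+\frac{6r+1}5\le\frac{8r+1}2,$$
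and $\ell_i\le1/2$. By the Sherman–Morrison formula, $m_i^\top(G+\tau_0I)^{-1}m_i=\ell_i/(1-\ell_i)\le1$.

For the second statement, write $M_J=L+E$ with $\operatorname{rank}(L)\le r$ and $\|E\|_p\le1$. Let $e_i$ be the rows of $E$, and put $\omega_i=|e_i|+1/n$. The diagonal of $EE^\top$ is majorized by its spectrum and $p\geq2$, so $(\omega_i)_{i\in J}$ has $\ell_p$-norm at most $2$. It suffices to achieve $\rho_i\le2\omega_i$.

If $\operatorname{rank}(M_J)\le2r$, let $B_2$ index a row basis. Otherwise choose $2r$ of the vectors $m_j/\omega_j$, $j\in J$, with maximum Gram determinant. Suppose $\rho_i>0$, and let $\Omega$ be the Gram matrix of these vectors together with $m_i/\omega_i$. By maximality and Cramer's rule, $(\Omega^{-1})_{ii}=(\omega_i/\rho_i)^2$ is the largest diagonal entry of $\Omega^{-1}$.

The $r+1$ smallest eigenvalues of $\Omega$ sum to at most $\sum_{j\in B_2\cup\{i\}}|e_j|^2/\omega_j^2\le2r+1$. Hence $\operatorname{tr}\Omega^{-1}\ge(r+1)^2/(2r+1)$, and $\omega_i/\rho_i\ge(r+1)/(2r+1)>1/2$. ∎

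For rounding we need a weighted selection lemma. We use the upper barrier of [2] with a weighted potential, as in [20].

**Lemma 3.** *Let $j\ge1$ be an integer. Suppose that vectors $u_i$ and weights $0<w_i\le1/4$ satisfy*
$$\sum_iw_i\ge j/2,\qquad\Sigma:=\sum_iw_iu_iu_i^\top\preceq I,\qquad\operatorname{tr}\Sigma\le3j.$$
*Then in polynomial time one can find a set $T$ of $j$ indices with $\sum_{i\in T}u_iu_i^\top\preceq32I$.*

*Proof.* We may assume $\Sigma\neq0$. We choose indices one at a time, and let $A$ be the sum of $u_iu_i^\top$ over the chosen ones. We maintain a number $b$ with $A\prec bI$ and $\operatorname{tr}(\Sigma(bI-A)^{-1})\le j/8$. Initially $A=0$ and $b=24$. Each step increases $b$ by $\delta=8/j$, so after $j$ steps $b=32$.

For one step, put $R=((b+\delta)I-A)^{-1}$ and
$$t_i=u_i^\top Ru_i+\frac{u_i^\top R\Sigma Ru_i}{\delta\operatorname{tr}(\Sigma R^2)}.$$
Since $\Sigma\preceq I$, we have $\sum_iw_it_i\le\operatorname{tr}(\Sigma R)+1/\delta\le j/4$. The unchosen indices have total weight more than $j/4$, so one of them has $t_i<1$. We choose it.

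Then $u_i^\top Ru_i<1$, so $A+u_iu_i^\top\prec(b+\delta)I$. The new potential is
$$\operatorname{tr}(\Sigma R)+\frac{u_i^\top R\Sigma Ru_i}{1-u_i^\top Ru_i}\le\operatorname{tr}\bigl(\Sigma(R+\delta R^2)\bigr)\le\operatorname{tr}\bigl(\Sigma(bI-A)^{-1}\bigr).\qquad∎$$

### 3.2 Computing the weights

The core of the algorithm approximately solves a fractional version of the problem, which is still non-convex. Fix $K=1300$.

**Lemma 4.** *Let $r\ge1$ and $N\ge\max\{n,d,r,K\}$, and suppose that the rows of $M$ have length at most $N$. Let $\mathcal S$ be a system of at most $N^2$ inequalities $\langle b,w\rangle\le\beta$ with $b\in\{0,\pm1\}^n$, including $w_i\le1$ for all $i$. Suppose that there is a set $J$ with $\operatorname{tail}(M_J)\le1$ whose indicator vector satisfies $\mathcal S$.*

*There is a randomized algorithm that is given $M,r,\mathcal S$, runs in time $N^{O(1)}$, and with probability at least $(r+1)^{-O(r^3)}N^{-O(r)}$ outputs a positive vector $w$ such that:*

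- *no inequality of $\mathcal S$ is violated by more than $\varepsilon=N^{-2}$;*
- *$\operatorname{tail}(\operatorname{diag}(\sqrt w)M)^2\le K$.*

The idea is as follows. If the weights are not yet good, we find directions in which the weighted data has large energy. When the inliers have little energy there, it helps to penalize the rows responsible. Otherwise the energy of the inliers comes from their low-rank part. If we know its column space roughly, a random perturbation moves the inlier weights coherently, and a convex potential gains from the variance. If we do not, the directions just found reveal a new part of that column space. This can be exploited at most $5r$ times.

*Proof of Lemma 4.* Let $\eta=N^{-c}$ for a sufficiently large absolute constant $c$. The *state* consists of a positive vector $w\in\mathbb R^n$, a matrix $X\in\mathbb R^{n\times s}$ with $s\le5r$, and a matrix $H\in\mathbb R^{s\times r}$ with $\|H\|_\infty\le1$. Let $c_i$ be the rows of $C=XH$, and put
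$$a_i=\frac1n+\sum_{l=1}^sX_{il}^2,\qquad\text{so that}\quad|c_i|^2\le a_i.$$
Initially $w_i=1$, $s=0$ and $C=0$. To *update by* $z\in\mathbb R^n$ means to replace every $w_i$ by $w_i(1+z_i/a_i)$. One iteration is as follows.

1. If an inequality $\langle b,w\rangle\le\beta$ is violated by more than $\varepsilon$, update by $z=-\eta b$ and end the iteration.
2. Let $P$ be the orthogonal projection onto the kernel of the $r\times d$ matrix $C^\top\operatorname{diag}(w)M$, and let $R=\operatorname{diag}(\sqrt w)MP$. If $\|R\|_p^2\le K$, output $w$ and stop. Otherwise take $Z$ from Proposition 2 and let $Y=MZ$, with rows $y_i$.
3. With probability $1-\eta^3$, draw a uniform $\Xi\in\{\pm1\}^{r\times d}$ and update by
$$z_i=\eta\,c_i^\top\Xi y_i-\eta^2|y_i|^2.$$
4. With the remaining probability $\eta^3$, do the following instead, making all choices uniformly.
   - Choose a column of $Y$ and an integer $l$ with $|l|\le2\log_2N$. Append $2^l$ times this column to $X$.
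   - Choose a new $H$ with entries in $[-1,1]\cap(50r^2)^{-1}\mathbb Z$. Abort if $s>5r$ or $\|H\|_\infty>1$.
   - Recompute the $a_i$ and replace each $w_i$ by $\max\{w_i,1/(na_i)\}$.

Any output is correct, because $\operatorname{rank}(I-P)\le r$. Proposition 2 gives $|y_i|\le|m_i|\le N$. Hence in Steps 1 and 3 we have $|z_i|/a_i\le2\eta N^3\le1/2$, and the weights stay positive. It remains to bound the probability of an output.

Let $\nu$ be the indicator vector of $J$, let $\varphi(t)=t-1-\ln t$, and define
$$D=\sum_{i\in J}a_i\varphi(w_i)+\sum_{i\notin J}a_iw_i\ \ge\ 0.$$
Initially $D\le1$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, an update by $z$ decreases $D$ by at least the possibly negative amount
$$\Gamma=\sum_i(\nu_i-w_i)z_i-\sum_{i\in J}\frac{z_i^2}{a_i}.\tag{1}$$

Write $M_J=L+E$ with $\operatorname{rank}(L)\le r$ and $\|E\|_p\le1$. Let $Q$ be a $|J|\times r$ matrix consisting of an orthonormal basis of the column space of $L$, padded with zero columns. Put
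$$\Pi=I-(I+X_JX_J^\top)^{-1}=X_J(I+X_J^\top X_J)^{-1}X_J^\top,$$
so that $0\preceq\Pi\preceq I$. We call a state *sound* if

- (a) every column of $X_J$ has length at most $2$;
- (b) $\operatorname{tr}(Q^\top\Pi Q)\ge s/5$;
- (c) $\|C_J-\Pi Q\|_\infty\le1/10$.

The initial state is sound. Define
$$\Delta=57+4\ln(21rn),\qquad\pi_0=\frac{\eta^3}{d(1+4\log_2N)(100r^2+1)^{5r^2}},\qquad\Theta=\frac{2e^{K\Delta}}{\pi_0}.$$
The potential is $\Psi=e^{-KD}\Theta^s$ in a sound state. It is zero in other states and after an abort.

**Claim 1.** *If an iteration starts in a state that does not lead to an output in Step 2, then the new potential $\Psi'$ satisfies $\mathbb E\Psi'\ge(1+\eta^2)\Psi$.*

*Proof of Claim 1.* We may assume that the state is sound. Steps 1 and 3 preserve soundness. If Step 1 applies, then $\langle b,w-\nu\rangle>\varepsilon$. So (1) gives $\Gamma\ge\eta\varepsilon-\eta^2n^2\ge\eta^2$, and the claim follows.

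Otherwise $w_i\le2$ for all $i$. Put
$$q_w=\sum_iw_i|y_i|^2,\qquad q_J=\|Y_J\|_F^2,\qquad v=\|C_J^\top Y_J\|_F^2.$$
Since $Z=PZ$, the definition of $P$ and Proposition 2 give
$$\sum_iw_ic_iy_i^\top=0,\qquad q_w=\|R\|_p^2>K,\qquad\|(I-QQ^\top)Y_J\|_F\le\|EZ\|_F\le1.\tag{2}$$

*Case 1: $q_w\ge3q_J$ or $Kv\ge4q_J$.* We use Step 3. The random variable $\xi=\sum_{i\in J}c_i^\top\Xi y_i$ has mean zero and variance $v$. By the first identity in (2),
$$\Gamma=\eta\xi+\eta^2(q_w-q_J)-\sum_{i\in J}z_i^2/a_i.$$
Also $\mathbb Ez_i^2=\eta^2|c_i|^2|y_i|^2+\eta^4|y_i|^4$. By (a), $|c_i|^2\le a_i\le21r$ for $i\in J$. With implied constants independent of $c$, we obtain
$$|\Gamma|\le\eta N^{O(1)},\qquad\mathbb E\Gamma\ge\eta^2(q_w-2q_J)-\eta^3N^{O(1)},\qquad\mathbb E\Gamma^2\ge\eta^2v-\eta^3N^{O(1)}.$$
The inequality $e^t\ge1+t+t^2/2+t^3/6$ now yields
$$\mathbb Ee^{K\Gamma}\ge1+K\eta^2\Bigl(q_w-2q_J+\frac{Kv}2\Bigr)-\eta^3N^{O(1)}.$$
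Under either condition of this case, the expression in parentheses is at least $q_w/3>K/3$. For large $c$ it follows that $\mathbb E\Psi'\ge(1-\eta^3)\,\mathbb Ee^{K\Gamma}\,\Psi\ge(1+\eta^2)\Psi$.

*Case 2: $q_w<3q_J$ and $Kv<4q_J$.* We exhibit one good outcome of Step 4. By (2), $K<3q_J$. Some column $\hat x$ of $Y$ satisfies
$$K|C_J^\top\hat x_J|^2+K|(I-QQ^\top)\hat x_J|^2+\sum_iw_i\hat x_i^2+\frac Kd<13|\hat x_J|^2,$$
because the left sides sum over the columns to at most $Kv+K+q_w+K<13q_J$.

In particular, $10/\sqrt d<|\hat x_J|\le\sqrt nN$. So an allowed multiple $x=2^l\hat x$ has $1\le|x_J|<2$. As $K=1300$, it satisfies
$$|C_J^\top x_J|\le0.1|x_J|,\qquad|Q^\top x_J|\ge0.9|x_J|,\qquad\sum_iw_ix_i^2\le52.\tag{3}$$

Suppose that Step 4 appends $x$, and use primes for the new state. Condition (a) is preserved. By (c) and (3), $|Q^\top\Pi x_J|\le0.2|x_J|$. The Sherman–Morrison formula gives
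$$\operatorname{tr}\bigl(Q^\top(\Pi'-\Pi)Q\bigr)=\frac{|Q^\top(I-\Pi)x_J|^2}{1+x_J^\top(I-\Pi)x_J}\ge\frac{0.49|x_J|^2}{1+|x_J|^2}>\frac15.$$
So (b) is preserved. Since $\operatorname{tr}(Q^\top\Pi'Q)\le r$, this also shows that $s+1\le5r$.

The matrix $H_0=(I+X_J'^\top X_J')^{-1}X_J'^\top Q$ satisfies $\|H_0\|_\infty\le1/2$ and $X_J'H_0=\Pi'Q$. Rounding its entries to the grid gives $H'$ with $\|H'-H_0\|_F\le\sqrt5/(100r)$. Thus $\|H'\|_\infty\le1$. As $\|X_J'\|_\infty\le2\sqrt{5r}$, condition (c) holds for $H'$. Step 4 is executed with these choices of $x$ and $H'$ with probability at least $\pi_0$.

We bound the change in $D$ for this outcome. For $i\notin J$, the $i$-th term grows by at most $w_ix_i^2+1/n$. For $i\in J$, the weight stays fixed or moves towards $1$, so the term grows by at most $x_i^2\varphi(w_i')$. Here $1/(21rn)\le w_i'\le2$, so $\varphi(w_i')\le1+\ln(21rn)$. By (3), $D'\le D+\Delta$. Hence
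$$\mathbb E\Psi'\ge\pi_0e^{-K\Delta}\Theta\Psi=2\Psi.$$
This proves Claim 1. ∎

Let $\Psi_t$ be the potential after $t$ iterations. Let $t^*$ be the number of iterations completed before the output, with $t^*=\infty$ if there is none. By Claim 1, $(1+\eta^2)^{-\min(t,t^*)}\Psi_{\min(t,t^*)}$ is a submartingale. We have $\Psi_0\ge e^{-K}$, and always $\Psi\le\Theta^{5r}$. Therefore
$$e^{-K}\le\Theta^{5r}\bigl(\Pr[t^*\le t]+(1+\eta^2)^{-t}\bigr).$$
For $t=\lceil2\eta^{-2}(K+1+5r\ln\Theta)\rceil=N^{O(1)}$, this gives $\Pr[t^*\le t]\ge\frac12e^{-K}\Theta^{-5r}$. We stop the algorithm after $t+1$ iterations. Since $\Theta=(r+1)^{O(r^2)}N^{O(1)}$, the lemma follows. ∎

### 3.3 Algorithm

**Theorem 2.** *For every $2\le p\le\infty$, there is a randomized algorithm that runs in time $(r+1)^{O(r^3)}N^{O(r+1)}$ and, with probability at least $2/3$, returns a solution of $p$-PCA with Outliers of cost at most $1000\cdot\mathsf{Opt}$.*

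*Proof.* By Lemma 1 we may assume $r\ge1$. We may also assume $r<d$, $N\ge K$ and $h>8r$, as the other cases are trivial or solvable by exhaustive search. If $\mathsf{Opt}=0$, we find a solution by trying the spans of all sets of at most $r$ rows.

Otherwise $|\log\mathsf{Opt}|\le N^{O(1)}$, because non-zero singular values of submatrices of $M$ satisfy such a bound. By trying polynomially many scalings of $M$ by powers of two, we may assume $1/2<\mathsf{Opt}\le1$.

Let $J$ be an optimal set of inliers. We try all $n^{O(r)}$ choices for the sets $B_1,B_2$ of Lemma 2 and return the best solution found. It suffices to analyze the correct choice. We delete every row that fails the inequality in Lemma 2(1), which keeps all of $J$. From now on $n$ counts the remaining rows, and $h$ is unchanged.

Put $\tau_j=32j^{-2/p}$ for $1\le j\le n$, and let $\mathcal S$ be the system
$$w_i\le1\ \ (\text{all }i),\qquad w_i\ge1\ \ (i\in B_1),\qquad\sum_iw_i\ge h,\qquad\sum_{i:\,\rho_i^2>\tau_j}w_i\le\frac{j-1}2\ \ (1\le j\le n).$$
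The indicator vector of $J$ satisfies $\mathcal S$. Indeed, if at least $j/2$ inliers had $\rho_i^2>\tau_j$, the $\ell_p$-norm of $(\rho_i)_{i\in J}$ would exceed $\sqrt{32}\cdot2^{-1/p}\ge4$.

The rows of $M$ may be exponentially long, so we apply Lemma 4 to
$$\widetilde M=M\bigl(I+G/(4K)\bigr)^{-1/2}.$$
The second factor is a contraction, so $\operatorname{tail}(\widetilde M_J)\le1$. The squared length of row $i$ is $4K\,m_i^\top(G+4KI)^{-1}m_i\le4K$. Thus Lemma 4 applies. Repeating its algorithm $(r+1)^{O(r^3)}N^{O(r)}$ times, we obtain an output $w$ with probability at least $2/3$. Let $W=\sum_iw_im_im_i^\top$. The constraints on $B_1$ imply $W\succeq G/2$.

**Claim 2.** $\operatorname{tail}(W^{1/2})<51$.

*Proof of Claim 2.* Let $\lambda_l$ and $\tilde\lambda_l$ be the eigenvalues of $W$ and of $\widetilde M^\top\operatorname{diag}(w)\widetilde M$. The latter matrix has the same spectrum as
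$$W^{1/2}\bigl(I+G/(4K)\bigr)^{-1}W^{1/2}\succeq W\bigl(I+W/(2K)\bigr)^{-1}.$$
So $\tilde\lambda_l\ge\lambda_l/(1+\lambda_l/(2K))$. For $l>r$, Lemma 4 gives $\tilde\lambda_l\le K$. This forces $\lambda_l\le2K$, and then $\lambda_l\le2\tilde\lambda_l$. Hence $\operatorname{tail}(W^{1/2})\le\sqrt{2K}<51$. ∎

Let $P$ be the projection onto the orthogonal complement of the first $r$ eigenvectors of $W$, so that $\|W^{1/2}P\|_p<51$. Let $T_0=\{i:w_i\ge1/4\}$. Then $M_{T_0}^\top M_{T_0}\preceq4W$, which gives
$$\|M_{T_0}P\|_p\le102.\tag{4}$$
If $|T_0|\ge h$, we return any $h$ elements of $T_0$. Otherwise put $j=h-|T_0|$ and $\tau=\tau_j$.

**Claim 3.** *In polynomial time one can find a set $T_1$ of $j$ rows outside $T_0$ with $M_{T_1}^\top M_{T_1}\preceq32(W+\tau I)$.*

*Proof of Claim 3.* The rows outside $T_0$ have total weight at least $j-n\varepsilon$. Those among them with $\rho_i^2\le\tau$ have total weight at least
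$$j-n\varepsilon-\frac{j-1}2-\varepsilon\ge\frac j2.$$
Each of these weights is below $1/4$, so we can choose a set $F$ of such rows with total weight in $[j/2,j]$.

For $i\in F$ put $u_i=(W+\tau I)^{-1/2}m_i$. Then $\Sigma=\sum_{i\in F}w_iu_iu_i^\top\preceq I$. By Lemma 3, it suffices to prove $\operatorname{tr}\Sigma\le3j$.

If $j\le r$, then $\tau\ge\tau_0$ and $W+\tau I\succeq(G+\tau_0I)/2$. All remaining rows satisfy the inequality in Lemma 2(1), so $|u_i|^2\le2$ and $\operatorname{tr}\Sigma\le2j$.

If $j>r$, let $W_F=\sum_{i\in F}w_im_im_i^\top\preceq W$. The numbers $\rho_i$ are distances to a subspace of dimension at most $2r$. Hence $\sum_{l>2r}\lambda_l(W_F)\le\sum_{i\in F}w_i\rho_i^2\le j\tau$, and
$$\operatorname{tr}\Sigma\le\operatorname{tr}\bigl(W_F(W_F+\tau I)^{-1}\bigr)\le2r+j\le3j.\qquad∎$$

We return $T=T_0\cup T_1$, which has exactly $h$ elements. By Claim 3, $M_{T_1}=U(W+\tau I)^{1/2}$ for a matrix $U$ with $j$ rows and $\|U\|_\infty\le\sqrt{32}$. Since $\|(W+\tau I)^{1/2}-W^{1/2}\|_\infty\le\sqrt\tau$,
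$$\|M_{T_1}P\|_p\le\|U\|_\infty\|W^{1/2}P\|_p+\|U\|_p\sqrt\tau\le51\sqrt{32}+\sqrt{32}\,j^{1/p}\sqrt\tau=51\sqrt{32}+32.$$
Together with (4), this gives $\operatorname{tail}(M_T)\le\|M_TP\|_p<423<846\cdot\mathsf{Opt}$.

Finally, polynomially many bits of precision suffice.

- We replace $\widetilde M$ by a rational approximation, shrunk slightly so that $\operatorname{tail}(\widetilde M_J)\le1$ still holds.
- In Step 2, the projection is rational and is computed exactly. The test may use any threshold between $K+1$ and $K+2$.
- Of $Z$ we only need that it is fixed by this projection, that $\|EZ\|_F\le\|E\|_p$ for all $E$, and that $\|RZ\|_F^2>K$. Shrinking, rounding and projecting the exact $Z$ preserves these properties.
- New columns of $X$ are rounded towards zero. The margin between $0.49/2$ and $1/5$ in Case 2 absorbs the error.
- Weights are rounded down with relative error $\eta^4$. In a sound state this increases $D$ by at most $\eta^4N^{O(1)}$, which the margins in Claim 1 absorb.

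The remaining approximation errors, including those in comparing the final costs, fit in the gap between $846$ and $1000$. ∎

The exponent of $N$ must depend on $r$ unless W[1] has randomized fixed-parameter algorithms. Indeed, a constant-factor approximation in any Schatten norm is an $O(d)$-approximation of the squared Frobenius error. The reduction of [12] has $d=2r$ and remains polynomial when its gap parameter is $O(d)$.

## 4 Lower bounds

We show that the ranges of $p$ in Theorems 1 and 2 cannot be extended, and that Theorem 2 cannot be improved to an approximation scheme for $p>2$. By Lemma 1, it suffices to give each reduction for $r=0$, where the cost of $T$ is $\|M_T\|_p$.

We need two known gap theorems.

**Proposition 3** ([19]). *There is $\varepsilon_0>0$ for which the following is NP-hard. Given a family of distinct triples on $3h$ elements, distinguish the case that it contains $h$ pairwise disjoint triples from the case that it contains at most $(1-\varepsilon_0)h$ pairwise disjoint triples.*

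The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no $\gamma>0$ can 3-SAT on $n$ variables be solved in time $O(2^{n^{1-\gamma}})$. The current version of [16] adopts it in place of the stronger Exponential Time Hypothesis, which we do not use. The *density* of a graph on $\kappa$ vertices is its number of edges divided by $\binom\kappa2$.

**Proposition 4** ([16], Theorem 1). *Assume Almost-ETH and let $0<\delta<1$. No polynomial-time algorithm, given a graph with vertex set $V$ and an integer $\kappa$, distinguishes the case that the graph has a $\kappa$-clique from the case that all its $\kappa$-vertex subgraphs have density at most $2^{-(\log|V|)^{1-\delta}}$.*

We begin with bounded dimension. When $d=r+1$, the tail consists of one singular value, so Theorem 1 solves the problem for every $p$. One more dimension is enough for hardness.

**Theorem 3.** *For every $2<p\le\infty$ and every fixed $r\ge0$, $p$-PCA with Outliers is NP-hard in dimension $r+2$.*

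*Proof.* Given integers $a_1,\dots,a_n$ and $1\le\kappa\le n$, it is NP-hard to decide whether some $\kappa$ of the $a_i$ sum to zero. To see this, append zeros to a Subset Sum instance with target $t$ so as to fix the cardinality $\kappa$, and replace each $a_i$ by $\kappa a_i-t$.

Let $\alpha=\max\{1,|a_1|,\dots,|a_n|\}$, $\epsilon=1/(100n\alpha^2)$ and $s_i=\epsilon a_i$. The rows of $M$ are $\kappa$ copies of $(0,1)$ and the rational unit vectors
$$\Bigl(\frac{1-s_i^2}{1+s_i^2},\frac{2s_i}{1+s_i^2}\Bigr),\qquad1\le i\le n.$$
We set $h=2\kappa$.

To a row $(\cos\phi,\sin\phi)$ assign the complex number $e^{2\mathrm i\phi}$, and let $\zeta_T$ be the sum of these numbers over $T$. The eigenvalues of $M_T^\top M_T$ are $(h\pm|\zeta_T|)/2$. As $p>2$, the cost of $T$ is strictly increasing in $|\zeta_T|$.

A copy of $(0,1)$ contributes $-1$ to $\zeta_T$. The row of $a_i$ contributes $e^{4\mathrm i\arctan s_i}$, which is within $10s_i^2$ of $1+4\mathrm is_i$. Suppose that $T$ contains $j$ copies of $(0,1)$, and let $\sigma$ be the sum of the $a_i$ over its other rows. Then
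$$\bigl|\zeta_T-2(\kappa-j)-4\mathrm i\epsilon\sigma\bigr|\le10n\epsilon^2\alpha^2=\epsilon/10.$$
If $j=\kappa$ and $\sigma=0$, then $|\zeta_T|\le\epsilon/10$. In every other case $|\zeta_T|>3\epsilon$. So an optimal $T$ exhibits $\kappa$ numbers with sum zero whenever they exist. ∎

**Theorem 4.** *For every $2<p\le\infty$ there is $\omega_p>1$ such that, for every fixed $r\ge0$, it is NP-hard to approximate $p$-PCA with Outliers within $\omega_p$.*

*Proof.* Let the rows of $M$ be the indicator vectors of the triples in Proposition 3, and ask for $h$ inliers. We may assume that there are at least $h$ triples. If $T$ consists of disjoint triples, then $M_TM_T^\top=3I$.

In the negative case, take any $T$ of size $h$ and remove pairs of intersecting triples until the remaining triples are disjoint. At least $\varepsilon_0h/2$ pairs are removed. Each pair gives a $2\times2$ diagonal block of $M_TM_T^\top$ with eigenvalues $3\pm1$ or $3\pm2$. For $p=\infty$ the cost is therefore at least $2$, against $\sqrt3$ in the positive case.

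For finite $p$, put $\theta=p/2>1$. Deleting the off-diagonal entries outside these blocks does not increase the Schatten $\theta$-norm. Hence
$$\|M_T\|_p^p\ge3^\theta h+\frac{\varepsilon_0h}2\bigl(4^\theta+2^\theta-2\cdot3^\theta\bigr).$$
The expression in parentheses is positive by strict convexity, while the positive case has value $3^\theta h$. ∎

For $p<2$, the concavity used in Theorem 1 rewards inliers that concentrate in few directions. In unbounded dimension this encodes dense subgraphs.

**Theorem 5.** *Assume Almost-ETH. For every $1\le p<2$, every fixed $r\ge0$ and every $0<\delta<1$, no polynomial-time algorithm approximates $p$-PCA with Outliers within $2^{(\log N)^{1-\delta}}$.*

*Proof.* Let a graph with vertex set $V$ and an integer $\kappa\ge2$ be given. Put $h=\binom\kappa2$ and $\theta=p/2<1$. We may assume that the graph has at least $h$ edges. Let $M$ be its edge–vertex incidence matrix. For a set $T$ of edges, let $d_v$ be the degree of $v$ in $T$.

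**Claim 4.** $\ \frac12\sum_vd_v^\theta\le\|M_T\|_p^p\le\sum_vd_v^\theta$.

*Proof of Claim 4.* For $A=M_T^\top M_T$ we have $\|M_T\|_p^p=\sum_v(A^\theta)_{vv}$. Vertices of degree zero contribute nothing. For any other $v$, let $\lambda\ge0$ be distributed according to the spectral measure of $A$ at $v$. Then
$$\mathbb E\lambda^\theta=(A^\theta)_{vv},\qquad\mathbb E\lambda=d_v,\qquad\mathbb E\lambda^2=d_v^2+d_v\le2d_v^2.$$
Jensen's inequality gives $\mathbb E\lambda^\theta\le d_v^\theta$. Hölder's inequality gives $\mathbb E\lambda^\theta\ge(\mathbb E\lambda)^{2-\theta}/(\mathbb E\lambda^2)^{1-\theta}\ge d_v^\theta/2$. ∎

Suppose that an $\omega$-approximation algorithm returns a set $T$ of $h$ edges. Put $\gamma=(8\omega^p)^{-1/(1-\theta)}$ and $U=\{v:d_v>\gamma(\kappa-1)\}$. Since the degrees sum to $\kappa(\kappa-1)$, we have $|U|\le\kappa/\gamma$. We accept if $U$ spans at least $h/2$ edges of $T$.

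If the graph has a $\kappa$-clique, Claim 4 gives $\mathsf{Opt}^p\le\kappa(\kappa-1)^\theta$, and so $\sum_vd_v^\theta\le2\omega^p\kappa(\kappa-1)^\theta$. Hence
$$\sum_{v\notin U}d_v\le\bigl(\gamma(\kappa-1)\bigr)^{1-\theta}\sum_vd_v^\theta\le4\omega^p\gamma^{1-\theta}h=h/2,$$
and we accept.

Conversely, suppose that we accept. If $|U|\le\kappa$, some $\kappa$-vertex subgraph has density at least $1/2$. Otherwise a uniform $\kappa$-subset of $U$ contains each edge spanned by $U$ with probability at least $\gamma^2/2$. In both cases some $\kappa$-vertex subgraph has density at least $\gamma^2/4$.

For $\omega=2^{(\log N)^{1-\delta}}$ and $N=|V|^{O(1)}$, this density exceeds $2^{-(\log|V|)^{1-\delta/2}}$ when $|V|$ is large. This contradicts Proposition 4 applied with $\delta/2$. ∎

All our reductions are deterministic, so they also rule out randomized algorithms under the randomized form of the hypothesis. Since Almost-ETH implies $\mathsf P\ne\mathsf{NP}$, combining our theorems with [8] gives two characterizations of the Frobenius norm.

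**Corollary 1.** *Assume Almost-ETH for randomized algorithms, and allow randomization below. For $p$-PCA with Outliers, the following are equivalent:*

1. *$p=2$;*
2. *the problem has a PTAS for every fixed rank;*
3. *the problem is solvable in polynomial time in every fixed dimension, and has a polynomial-time constant-factor approximation for every fixed rank.*
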